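\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\CC}{\mathcal C}
\newcommand{\LL}{\mathcal L}
\newcommand{\TT}{\mathcal T}
\newcommand{\cube}{\{-1,1\}^n}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{A Few Random Oracles Learn Decision Trees\\ Under Any Perturbed Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider learning from independent random examples whose distribution is
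\emph{arbitrary} up to a small random perturbation: every input bit is flipped,
before labeling, with probabilities that are drawn once and hidden from the learner.
Kalai and Teng proposed this model as an open problem in 2008. Without the
perturbation, decision trees of polynomial size take time $n^{O(\log n)}$ to learn,
which is nearly optimal under a lattice assumption. We show that with $t$
independently perturbed oracles they can be learned in time
$n^{O((\log n)^{1/(t+1)})}$, whatever the underlying distribution. This is
$n^{O(\sqrt{\log n})}$ for one oracle and polynomial for $O(\log\log n)$ oracles.
Moreover, $\lceil\log k\rceil$ oracles suffice to identify any $k$-junta or
depth-$k$ tree exactly in time $\poly(n,2^k)$. We also learn DNF formulas under the
uniform distribution in polynomial time, given logarithmically many additional
oracles with random product distributions. These results give positive answers to
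questions of Arpe and Mossel on learning from multiple distributions. The main tool
is a substitute for the Fourier spectrum that needs no assumption on the correlations
in the underlying distribution.
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Motivation}

A decision tree with $s$ leaves over $n$ Boolean variables can be learned from random
examples, under any distribution, in time $n^{O(\log s)}$~\cite{EH89}. There is now
good evidence that little more is possible. Assuming that learning with errors is
exponentially hard, Vardi~\cite{Var26} ruled out time
$n^{o(\log n/(\log\log n)^2)}$ for trees with $n$ leaves, and even for
\emph{$(\log n)$-juntas}, the functions that depend on only $\log n$ variables.
Under the uniform distribution, too, all known algorithms for $k$-juntas take time
$n^{\Omega(k)}$~\cite{MOS04,Val15}.

Two ways around such obstacles were suggested in 2008. In both, the learner stays
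passive and the examples stay independent. Arpe and Mossel~\cite{AM08} supplied the
learner with \emph{several} example oracles. They learned $k$-juntas efficiently from
$k$ product distributions with well-separated biases. They asked whether decision
trees or DNF formulas can be learned from multiple distributions, what has to be
assumed about the distributions, and whether $o(k)$ oracles can be enough for juntas.
Kalai and Teng~\cite{KT08} instead \emph{perturbed} the distribution at random. They
learned decision trees in polynomial time under perturbed product distributions.
They then defined a perturbation of an arbitrary distribution, noted that their
techniques do not apply to it, and posed learning in that model as an open problem.

Both algorithms rely on the independence of the input bits, for two reasons. First,
a centered monomial can correlate with the label only if all of its variables are
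relevant. Second, by Parseval's identity, few centered monomials have a large
correlation. Both facts fail for general distributions, perturbed or not. If all bits
are noisy copies of one hidden bit and the target is $f(x)=x_1$, then \emph{every}
variable has constant correlation with the label. In general, the distribution may
contain correlations of all orders, chosen with knowledge of the target so as to
mislead the learner.

We show that the two ideas together remove the need for independence. A few
independently perturbed oracles make decision trees learnable in polynomial time, with
no assumption on the distribution that is perturbed. One may think of a population
with arbitrarily correlated attributes that is observed under a few different
conditions, each of which disturbs the attributes at its own rates.

\subsection{Our Results}

Fix a constant $\gamma\in(0,1/2]$, which may be arbitrarily small. Implied constants,
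including degrees of polynomials, may depend on $\gamma$. The following perturbation
is the one defined by Kalai and Teng.

\begin{definition}[Perturbed oracle]\label{def:model}
Let $D$ be a distribution on $\cube$ and $a,b\in[0,\gamma]^n$. To sample
$x\sim D^{a,b}$, draw $v\sim D$ and then, independently for each $i$, flip $v_i$ with
probability $a_i$ if $v_i=1$ and with probability $b_i$ if $v_i=-1$. A
\emph{perturbed oracle} for $f$ over $D$ draws $a,b$ once, uniformly and
independently, and from then on returns independent examples $(x,f(x))$ with
$x\sim D^{a,b}$.
\end{definition}

The learner does not know $D$, $a$ or $b$, and it never sees $v$. By \emph{$t$
perturbed oracles} we mean oracles with independent parameters over arbitrary
distributions $D_1,\ldots,D_t$, which may or may not be equal. The target $f$ and the
distributions are fixed before the parameters are drawn. Success probabilities refer
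to both the parameters and the examples. Our main result is the following.

\begin{theorem}\label{thm:trees}
Let $t\geq1$, $\eps,\delta\in(0,1/2]$, and $N=nst/(\eps\delta)$. There is an
algorithm that, given $t$ perturbed oracles for a decision tree
$f:\cube\to\{-1,1\}$ with at most $s$ leaves, runs in time
\[ N^{O\left((\log N)^{1/(t+1)}\right)} \]
and, with probability at least $1-\delta$, outputs a hypothesis that has error at most
$\eps$ under each of the $t$ perturbed distributions.
\end{theorem}

\begin{corollary}
For $s\geq 2$, decision trees with $s$ leaves are learnable in time
$\poly(n,s,1/\eps,1/\delta)$ from $\lceil\log\log(ns/(\eps\delta))\rceil$ perturbed
oracles over an arbitrary distribution.
\end{corollary}

There is no restriction on the depth of the tree. The proof applies verbatim to every
Boolean function that is a signed sum of $s$ conjunctions, and hence to disjoint DNF
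formulas. The case $t=1$ is exactly the setting of Kalai and Teng. There we obtain
time $n^{O(\sqrt{\log n})}$ for trees of polynomial size, well below Vardi's bound
for unperturbed distributions. We do not obtain polynomial time from a single oracle.

For shallow trees we can recover the target itself. Write $\deg(f)$ for the degree of
$f$ as a real multilinear polynomial. Both $k$-juntas and trees of depth $k$ have
degree at most $k$.

\begin{theorem}\label{thm:exact}
Let $k,t\geq1$. Functions $f:\cube\to\{-1,1\}$ with $\deg(f)\leq k$ can be identified
exactly from $t$ perturbed oracles, with probability at least $1-\delta$, in time
$(n2^k/\delta)^{O(k^{1/t})}$. In particular, for $k\geq 2$, $\lceil\log k\rceil$
oracles suffice for time $\poly(n,2^k,1/\delta)$.
\end{theorem}

The hypothesis in Theorem~\ref{thm:exact} is correct on every input, and so also
under the original, unperturbed distribution. With just one oracle, $k$-juntas can
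still be learned to any constant accuracy in time $2^{O(k^2)}\poly(n)$
(Proposition~\ref{prop:fpt}).

For general DNF formulas we have a result for product distributions. For
$r\in[-1,1]^n$, let $\mu_r$ be the product distribution on $\cube$ with mean $r$.

\begin{theorem}\label{thm:dnf}
Let $\gamma\leq1/22$ and $\eps,\delta\in(0,1/2]$. There are
$t=O(\log(s/(\eps\delta)))$ and an algorithm running in time
$\poly(n,s,1/\eps,1/\delta)$ with the following property. Let $f$ be a DNF formula
with $s$ terms, and let $\beta\in[-\gamma,\gamma]^n$ be uniformly random. Given
examples from each of the distributions $\mu_{j\beta/t}$, $0\leq j\leq t$, the
algorithm outputs with probability at least $1-\delta$ a hypothesis that has error at
most $\eps$ under the uniform distribution $\mu_0$.
\end{theorem}

\subsection{Our Methods}

For $S\subseteq[n]$, let $x_S=\prod_{i\in S}x_i$, and let $\partial_Sf$ be the mixed
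partial derivative of the multilinear polynomial $f$ with respect to the variables in
$S$. Under a product distribution, the Fourier coefficient of $f$ at $S$ is a multiple
of the \emph{average derivative}
\[ \Delta_S=\E[\partial_Sf(x)]\;. \]
This is the generalization of Russo's formula in~\cite{AM08}. Under $D^{a,b}$, average
derivatives still reflect the structure of $f$. But they describe the effect of
\emph{changing} an input, and examples only show correlations.

Our main tool is a statistic that can be estimated from examples, satisfies a
Parseval-type inequality, and is unlikely to be small when $\Delta_S$ is large. Let
$\CC$ be a family of subsets of $[n]$ that all have the same size. With expectations
taken over $x\sim D^{a,b}$, put $z_i=(x_i-\E[x_i])/3$ and define, for $S,S'\in\CC$,
\begin{equation}\label{eqn:score}
c_S=\E[f(x)z_S]\;,\qquad \Gamma_{S,S'}=\E[z_{S\triangle S'}]\;,\qquad
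u=(I+\Gamma)^{-1}c\;.
\end{equation}
We call $u_S$ the \emph{score} of $S$.

\begin{theorem}\label{thm:score}
Fix $f:\cube\to\{-1,1\}$, a distribution $D$, and a family $\CC$ of sets of size
$j\geq1$.
\begin{enumerate}[(i)]
\item For all $a,b$, the matrix $\Gamma$ is positive semidefinite and
$\sum_{S\in\CC}u_S^2\leq1/4$.
\item For all $S\in\CC$ and $\eta>0$,
$\Pr_{a,b}\bigl[\,|u_S|<\eta|\Delta_S|\,\bigr]\leq(5/\sqrt\gamma)^j\,\eta^{1/4}$.
\end{enumerate}
\end{theorem}

The reason for (ii) is a difference in degrees. The correlation $c_S$ is a polynomial
in the shifts $\beta_i=b_i-a_i$. It can be quadratic in $\beta_i$ only when $i\in S$,
and its coefficient of $\prod_{i\in S}\beta_i^2$ is a multiple of $\Delta_S$. No other
set of the same size contributes this monomial. The matrix $\Gamma$ does not depend on
$\beta$ at all, which is why we use it in place of the true Gram matrix
$\E[z_Sz_{S'}]$. Multiplication by $(I+\Gamma)^{-1}$ therefore suppresses
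correlations that are shared by many sets, but cannot cancel this monomial.

Theorem~\ref{thm:score} lets us cut any family of candidates down to a size that does
not depend on the family, without losing the sets we need. Those sets are closed under
taking subsets. So we can alternate between pruning and forming unions of pairs,
doubling the size of the sets in each round. The candidates must be independent of the
perturbation used to prune them, and this is why every round takes a new oracle.

For deep trees, two more facts are needed. The large low-degree \emph{uniform} Fourier
coefficients of a tree approximate it under any perturbed distribution. And a large
uniform coefficient forces a large average derivative, which we prove by analytic
continuation.

\subsection{Related Work}

The model of multiple oracles, and a trade-off between their number and the running
time, are due to Arpe and Mossel~\cite{AM08}. Their exponent is $k/t$, against
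$O(k^{1/t})$ in Theorem~\ref{thm:exact}. The assumptions are incomparable: their
distributions are product distributions with a single bias each, but these biases need
not be random.

From Kalai and Teng~\cite{KT08} we take two ideas: that a random perturbation makes
the important sets closed under taking subsets, and that this can be proved by
bounding negative moments of a polynomial in terms of its leading coefficient.
Lemmas~\ref{lem:small} and~\ref{lem:down} are adaptations of their lemmas. Kalai,
Samorodnitsky and Teng~\cite{KST09} extended their result to DNF formulas, and
Feldman~\cite{Fel12} gave a simpler algorithm, which we use for
Theorem~\ref{thm:dnf}. In these papers the hypothesis learned from random examples is
accurate under the perturbed product distribution. In Theorem~\ref{thm:dnf} it is
accurate under the uniform distribution itself.

The closest result for dependent inputs that we know of is by Chandrasekaran and
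Klivans~\cite{CK25}. They learn $O(\log n)$-juntas under Markov random fields with
bounded interactions and a randomly perturbed external field, by first learning the
dependency graph. Their perturbation differs from ours. Our distributions need not
have a sparse dependency graph or any short description.

Other positive results give the learner more control or correlated examples. Decision
trees are learnable with membership queries~\cite{KM93,Bsh95}. DNF formulas are
learnable under the uniform distribution from product distributions that the learner
chooses~\cite{BF02}, and from random walks~\cite{BMOS05}.

\subsection{Organization of this Paper}

Section~\ref{sec:prelim} fixes notation and proves two elementary lemmas.
Theorem~\ref{thm:score} is proved in Section~\ref{sec:score} and turned into a search
procedure in Section~\ref{sec:search}. Sections~\ref{sec:exact} and~\ref{sec:trees}
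prove Theorems~\ref{thm:exact} and~\ref{thm:trees}. Section~\ref{sec:further} contains
the result on juntas with one oracle, the proof of Theorem~\ref{thm:dnf}, and open
problems.

\section{Preliminaries}\label{sec:prelim}

\subsection{Fourier Coefficients and Derivatives}

We write $\log$ for the logarithm to base two. A function on $\cube$ is identified
with its multilinear extension $f(x)=\sum_U\hat f(U)x_U$. Thus $\hat f(U)$ always
denotes a Fourier coefficient with respect to the \emph{uniform} distribution, and
\[ \partial_Sf(x)=\sum_{U\supseteq S}\hat f(U)\,x_{U\setminus S}\;. \]
A polynomial is \emph{supported on} a family $\CC$ if it is a linear combination of
the monomials $x_S$, $S\in\CC$. A family is \emph{downward closed} if it contains all
subsets of its members.

Every multilinear polynomial $P$ has the Taylor expansion
$P(y)=\sum_S\partial_SP(r)\,(y-r)_S$ about any point $r$. So if $Y_1,\ldots,Y_n$ are
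independent with means $r_i$ and variances $\sigma_i^2$, then
\begin{equation}\label{eqn:parseval}
\E[P(Y)]=P(r)\qquad\text{and}\qquad
\E[P(Y)^2]=\sum_S(\partial_SP(r))^2\prod_{i\in S}\sigma_i^2\;.
\end{equation}

\subsection{Perturbed Distributions}

We write $\E_{a,b}$ and $\Pr_{a,b}$ for the choice of the parameters. A plain $\E$
refers to $v$ and $x$, with the parameters fixed. Put
\[ \lambda_i=1-a_i-b_i\;,\qquad\beta_i=b_i-a_i\;. \]
Conditioned on $v$, the point $x\sim D^{a,b}$ has distribution $\mu_r$, where $r=r(v)$
is given by
\begin{equation}\label{eqn:r}
r_i=\lambda_iv_i+\beta_i=
\begin{cases}1-2a_i&\text{if }v_i=1,\\-1+2b_i&\text{if }v_i=-1.\end{cases}
\end{equation}
Consequently
\begin{equation}\label{eqn:delta}
\Delta_S=\E[\partial_Sf(r)]=\sum_{U\supseteq S}\hat f(U)\,\E[r_{U\setminus S}]\;,
\end{equation}
and $\Delta_S$ does not depend on $a_i$ or $b_i$ for $i\in S$.

Conditioned on $\lambda$, the $\beta_i$ are independent, and $\beta_i$ is uniform on
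$[-\ell_i,\ell_i]$ with $\ell_i=\min\{a_i+b_i,\,2\gamma-a_i-b_i\}$. The $\ell_i$ are
independent with density $2\ell/\gamma^2$ on $[0,\gamma]$, so
\begin{equation}\label{eqn:ell}
\E_{a,b}\bigl[2\ell_i^{-1/2}\bigr]=\frac{8}{3\sqrt\gamma}\;.
\end{equation}

\subsection{Small Values of Polynomials}

\begin{lemma}\label{lem:small}
Let $Y_1,\ldots,Y_j$ be independent, with $Y_i$ uniform on an interval of length
$2\ell_i$. Let $Q$ be a real polynomial of degree at most $d\geq1$ in each variable,
whose coefficient of $\prod_iY_i^d$ is $A\neq0$. Then for all $\eta>0$,
\[ \Pr\bigl[\,|Q(Y)|\leq\eta|A|\,\bigr]\leq\eta^{1/(2d)}\prod_{i=1}^j2\ell_i^{-1/2}\;. \]
\end{lemma}
\begin{proof}
For every complex $\zeta$ we have $\E|Y_1-\zeta|^{-1/2}\leq2\ell_1^{-1/2}$, the worst
case being the midpoint of the interval. Let $Q'(Y_2,\ldots,Y_j)$ be the coefficient of
$Y_1^d$ in $Q$. It is almost surely nonzero. Fix $Y_2,\ldots,Y_j$ and factor
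$Q=Q'\prod_{m=1}^d(Y_1-\zeta_m)$. H\"older's inequality gives
$\E_{Y_1}|Q|^{-1/(2d)}\leq2\ell_1^{-1/2}|Q'|^{-1/(2d)}$. By induction,
$\E|Q|^{-1/(2d)}\leq|A|^{-1/(2d)}\prod_i2\ell_i^{-1/2}$. Now apply Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:down}
For all $f$, $D$, $S\subseteq U$ and $\eta>0$,
\[ \Pr_{a,b}\bigl[\,|\Delta_S|<\eta|\Delta_U|\,\bigr]\leq(3/\sqrt\gamma)^{|U|}\,\eta^{1/2}\;. \]
\end{lemma}
\begin{proof}
Condition on $\lambda$ and on $\beta_i$ for $i\notin U\setminus S$. This determines
$\Delta_U$. By~\eqref{eqn:r} and~\eqref{eqn:delta}, $\Delta_S$ is multilinear in the
remaining $\beta_i$, and the coefficient of their product is $\Delta_U$. If
$\Delta_U=0$, the event is empty. Otherwise apply Lemma~\ref{lem:small} with $d=1$.
Averaging with~\eqref{eqn:ell} gives the claim.
\end{proof}

\section{A Substitute for the Fourier Spectrum}\label{sec:score}

\begin{proof}[Proof of Theorem~\ref{thm:score}]
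Let $m_i=\E[x_i]=\lambda_i\E[v_i]+\beta_i$. Conditioned on $v$, the variables
$z_i=(x_i-m_i)/3$ are independent, have variance at most $1/9$, and have means
\[ \xi_i=\xi_i(v)=\lambda_i(v_i-\E[v_i])/3\in[-2/3,2/3]\;. \]
These means do not involve $\beta$. Hence
$\Gamma_{S,S'}=\E[\xi_{S\triangle S'}]$ depends on the parameters only through
$\lambda$.

(i) Let $y\in\cube$ be obtained by drawing $v\sim D$ and then $y\sim\mu_{\xi(v)}$.
Since $y_Sy_{S'}=y_{S\triangle S'}$, we have $\Gamma_{S,S'}=\E[y_Sy_{S'}]$. So
$\Gamma$ is positive semidefinite with unit diagonal, and $u$ is well defined.

Let $P(w)=\sum_{S\in\CC}u_S\prod_{i\in S}w_i$. Conditioned on $v$, the variable $y_i$
has the same mean as $z_i$, and its variance $1-\xi_i^2\geq5/9$ is larger.
Applying~\eqref{eqn:parseval} for each $v$ gives
\[ \E[P(z)^2]\leq\E[P(y)^2]=u^\top\Gamma u\;. \]
Write $\sigma=(u^\top\Gamma u)^{1/2}$. By the Cauchy--Schwarz inequality,
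\[ \|u\|_2^2+\sigma^2=u^\top(I+\Gamma)u=u^\top c=\E[f(x)P(z)]\leq\sigma\;. \]
Thus $\|u\|_2^2\leq\sigma-\sigma^2\leq1/4$.

(ii) We have $\E[x_i\mid v]=r_i$, $\E[z_i\mid v]=\xi_i$, and
$\E[x_iz_i\mid v]=(1-m_ir_i)/3$. Expanding $f$ therefore yields, for every
$S'\in\CC$,
\begin{equation}\label{eqn:c}
c_{S'}=\sum_U\hat f(U)\;\E\Bigl[\;r_{U\setminus S'}\;\xi_{S'\setminus U}
\prod_{i\in U\cap S'}\frac{1-m_ir_i}{3}\Bigr]\;.
\end{equation}
Condition on $\lambda$ and on $\beta_i$ for $i\notin S$. This determines $\Delta_S$
and the matrix $M=(I+\Gamma)^{-1}$. As functions of $\beta_i$, the quantity $\xi_i$ is
constant, $r_i$ is linear, and $(1-m_ir_i)/3$ is quadratic with leading coefficient
$-1/3$. So $c_{S'}$ has degree at most two in each $\beta_i$, and a summand
of~\eqref{eqn:c} can contain the monomial $\prod_{i\in S}\beta_i^2$ only if
$S\subseteq U\cap S'$. Since $|S'|=|S|$, this forces $S'=S$. In that case the
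coefficient of the monomial in $c_S$ is $(-1/3)^j\Delta_S$, by~\eqref{eqn:delta}.

It follows that $u_S=\sum_{S'}M_{S,S'}c_{S'}$ has degree at most two in each
$\beta_i$, $i\in S$, and that its coefficient of $\prod_{i\in S}\beta_i^2$ is
$M_{S,S}(-1/3)^j\Delta_S$. Every positive definite matrix $A$ satisfies
$A_{S,S}(A^{-1})_{S,S}\geq1$, so $M_{S,S}\geq1/2$. If $\Delta_S=0$, the event in (ii)
is empty. Otherwise, Lemma~\ref{lem:small} with $d=2$ bounds its conditional
probability by $(2\cdot3^j\eta)^{1/4}\prod_{i\in S}2\ell_i^{-1/2}$. The claim follows
from~\eqref{eqn:ell} and $6^{1/4}\cdot8/3<5$.
\end{proof}

Scores can be estimated with no knowledge of $D$, $a$ or $b$.

\begin{lemma}[Pruning]\label{lem:prune}
Given an oracle, a family $\CC$ of sets of equal size, and $\tau,\rho\in(0,1)$, one can
compute in time $\poly(n,|\CC|,1/\tau,\log(1/\rho))$ a subfamily with at most
$\tau^{-2}$ members that, with probability at least $1-\rho$ over the examples,
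contains every $S\in\CC$ with $|u_S|\geq\tau$.
\end{lemma}
\begin{proof}
Let $\kappa=\tau/(12|\CC|)$. Estimate every $\E[x_i]$ within $\kappa/(2n)$. Using these
estimates changes each $z_S$ by at most $\kappa/2$. With a second sample and the
Hoeffding bound, we obtain a vector $\tilde c$ and a symmetric matrix $\tilde\Gamma$
whose entries are within $\kappa$ of those of $c$ and $\Gamma$. The operator norm of
$\tilde\Gamma-\Gamma$ is at most $|\CC|\kappa\leq1/2$, so that of
$(I+\tilde\Gamma)^{-1}$ is at most $2$. For $\tilde u=(I+\tilde\Gamma)^{-1}\tilde c$,
\[ \|\tilde u-u\|_2
=\bigl\|(I+\tilde\Gamma)^{-1}\bigl(\tilde c-c-(\tilde\Gamma-\Gamma)u\bigr)\bigr\|_2
\leq3|\CC|\kappa=\tau/4\;. \]
Keep the sets with $|\tilde u_S|\geq3\tau/4$. They include all sets with
$|u_S|\geq\tau$. Each of them has $|u_S|\geq\tau/2$, so there are at most $\tau^{-2}$
by Theorem~\ref{thm:score}(i). If the estimates fail and there are more, or if
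$I+\tilde\Gamma$ is singular, return the empty family.
\end{proof}

\section{Finding the Monomials with Few Oracles}\label{sec:search}

The procedure \textsc{Search} uses $m\geq0$ oracles. Its parameters are a degree bound
$k\geq1$, a threshold $\tau$, and positive integers $q_1,\ldots,q_{m+1}$ with
$q_1\cdots q_{m+1}\geq k$.

\begin{enumerate}
\item Let $\LL_0$ consist of $\emptyset$ and all singletons.
\item For $j=1,\ldots,m+1$:
\begin{enumerate}[(a)]
\item Let $\CC_j$ consist of all sets of size at most $k$ that are unions of $q_j$
members of $\LL_{j-1}$, with repetitions allowed.
\item If $j\leq m$, apply Lemma~\ref{lem:prune} with the $j$-th oracle to the members
of $\CC_j$ of each size $1,\ldots,k$ separately. Let $\LL_j$ consist of $\emptyset$ and
the surviving sets.
\end{enumerate}
\item Output $\CC_{m+1}$.
\end{enumerate}

\begin{proposition}\label{prop:search}
Let $\TT$ be a fixed downward closed family of sets of size at most $k$, with
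$\emptyset\in\TT$. Let $\eta,\rho\in(0,1)$, and suppose that for each oracle and each
$S\in\TT$,
\begin{equation}\label{eqn:visible}
\Pr_{a,b}\bigl[\,|\Delta_S|<\eta\,\bigr]\leq\rho\;.
\end{equation}
Put $\tau=\eta\rho^4(\gamma^2/625)^k$. Then the output of \textsc{Search} contains
$\TT$ with probability at least $1-3m|\TT|\rho$. The running time and the size of the
output are polynomial in $m$, $(n+1)^{q_1}$, $1/\tau$, and the numbers $\tau^{-q_j}$,
$j\geq2$.
\end{proposition}
\begin{proof}
For $j\geq1$ we have $|\LL_j|\leq1+k\tau^{-2}\leq\tau^{-3}$, which gives the bounds on
time and size. We run each call of Lemma~\ref{lem:prune} with failure probability
$\rho/k$.

Say that $\LL_j$ is \emph{complete} if it contains all members of $\TT$ of size at most
$q_1\cdots q_j$. Clearly $\LL_0$ is complete. Suppose that $\LL_{j-1}$ is complete.
Any $S\in\TT$ of size at most $q_1\cdots q_j$ splits into $q_j$ possibly empty parts
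of size at most $q_1\cdots q_{j-1}$. These parts lie in $\TT$, so $S\in\CC_j$.

Now let $j\leq m$. The family $\CC_j$ is determined by the examples from the first
$j-1$ oracles. Conditioned on these, the parameters of the $j$-th oracle are still
uniform, so Theorem~\ref{thm:score}(ii) applies. For nonempty $S\in\TT\cap\CC_j$,
\[ \Pr\bigl[\,|u_S|<\tau\,\bigr]
\leq\Pr\bigl[\,|\Delta_S|<\eta\,\bigr]
+\Pr\bigl[\,|u_S|<(\tau/\eta)|\Delta_S|\,\bigr]
\leq\rho+(5/\sqrt\gamma)^k(\tau/\eta)^{1/4}=2\rho\;. \]
Hence $\LL_j$ is complete except with probability $2|\TT|\rho+\rho\leq3|\TT|\rho$.
Finally, if $\LL_m$ is complete, then $\CC_{m+1}\supseteq\TT$.
\end{proof}

The threshold $\tau$ is the same in all rounds, so the lists do not grow from one
round to the next.

\section{Exact Learning of Juntas and Shallow Trees}\label{sec:exact}

\begin{lemma}\label{lem:lowdeg}
Let $f:\cube\to\{-1,1\}$ have degree at most $k$, and let $\TT$ consist of all subsets
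of the sets $U$ with $\hat f(U)\neq0$. Then $|\TT|\leq8^k$. For every $D$ and
$\rho\in(0,1)$, condition~\eqref{eqn:visible} holds with
$\eta=\rho^2(\gamma/18)^k$.
\end{lemma}
\begin{proof}
As a polynomial in the $\{0,1\}$-valued variables $(1+x_i)/2$, the function $f$ has
integer coefficients and degree at most $k$. So every $\hat f(U)$ is an integer
multiple of $2^{-k}$. Since $\sum_U\hat f(U)^2=1$, at most $4^k$ coefficients are
nonzero, and $|\TT|\leq8^k$.

For $S\in\TT$, choose $U\supseteq S$ maximal with $\hat f(U)\neq0$. Then
$\Delta_U=\hat f(U)$ by~\eqref{eqn:delta}, so $|\Delta_U|\geq2^{-k}$. By
Lemma~\ref{lem:down},
$\Pr_{a,b}[|\Delta_S|<\eta]\leq(3/\sqrt\gamma)^k(2^k\eta)^{1/2}=\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
By ignoring oracles, we may assume $t\leq k$. Run \textsc{Search} on the first $t-1$
oracles, with $q_j=\lceil k^{1/t}\rceil$ for all $j$, $\rho=\delta/(9t8^k)$, and
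$\eta$ from Lemma~\ref{lem:lowdeg}. Then $1/\tau=\poly(2^k/\delta)$. In time
$(n2^k/\delta)^{O(k^{1/t})}$ we obtain a family $\CC$ on which $f$ is supported,
except with probability $\delta/3$.

Let $a,b$ be the parameters of the last oracle, which are independent of $\CC$, and
put $\pi_S=\prod_{i\in S}\min\{a_i,b_i\}$. We have
$\E_{a,b}[\pi_S^{-1/2}]\leq(4/\sqrt\gamma)^k$ for $S\in\CC$. By Markov's inequality
and a union bound, except with probability $\delta/3$, all $S\in\CC$ satisfy
\[ \pi_S\geq\pi:=\bigl(\delta/(3|\CC|)\bigr)^2(\gamma/16)^k\;. \]

Let $P\neq0$ be any polynomial supported on $\CC$, and let $S$ be maximal with
$\hat P(S)\neq0$. However we fix the variables outside $S$, the coefficient of $x_S$
remains $\hat P(S)$, so some assignment to the variables in $S$ makes $P$ nonzero.
Given $v$ and the other variables, this assignment has probability at least $\pi_S$.
Thus $P(x)\neq0$ with probability at least $\pi$.

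Now draw examples from the last oracle, and consider the space of polynomials
supported on $\CC$ that vanish on all points drawn so far. While this space is nonzero,
each new example lowers its dimension with probability at least $\pi$. By Markov's
inequality, it is zero after $\lceil3|\CC|/(\pi\delta)\rceil$ examples, except with
probability $\delta/3$. Then $f$ is the only polynomial supported on $\CC$ that agrees
with the examples, and we find it by Gaussian elimination.
\end{proof}

\section{Learning Decision Trees of Arbitrary Depth}\label{sec:trees}

In this section $f$ is a decision tree with at most $s$ leaves. All we use is that $f$
is Boolean and a signed sum of at most $s$ conjunctions,
\begin{equation}\label{eqn:tree}
f=\sum_T\pm L_T\;,\qquad L_T(x)=\prod_{i\in T}\frac{1\pm x_i}{2}\;.
\end{equation}
The index $T$ denotes both a leaf and the set of variables on its path. We will use
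twice that
\begin{equation}\label{eqn:binom}
\binom{\ell}{j}\leq\kappa^{-j}(1+\kappa)^\ell\qquad\text{for all }\kappa>0\;.
\end{equation}

It is not enough to truncate the tree and appeal to Lemma~\ref{lem:lowdeg}, because
the truncation error can exceed the lower bound that the lemma gives for $|\Delta_S|$.
We work with the large Fourier coefficients of $f$ itself.

\subsection{Large Coefficients Approximate the Tree}

\begin{lemma}\label{lem:approx}
For $\eps\in(0,1/2]$ there are $k=O(\log(s/\eps))$ and $\theta=(\eps/s)^{O(1)}$,
depending only on $s,\eps,\gamma$, such that the polynomial
\[ p(x)=\sum_{|U|\leq k,\ |\hat f(U)|\geq\theta}\hat f(U)\,x_U \]
satisfies $\E_{a,b}\,\E\,|f(x)-p(x)|\leq\eps$ for every distribution $D$.
\end{lemma}
\begin{proof}
Write $g^{\leq k}$ for the part of $g$ of degree at most $k$. Consider a leaf $T$ with
$\ell=|T|>k$, and write $L_T=\prod_{i\in T}(1+y_i)/2$ with $y_i=\pm x_i$. Let $\ell_+$
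and $\ell_-$ count the $i\in T$ with $y_i=1$ and $y_i=-1$. The part of $L_T$ of degree
exactly $j$ is the coefficient of $\zeta^j$ in
\[ 2^{-\ell}(1+\zeta)^{\ell_+}(1-\zeta)^{\ell_-}\;. \]
On the unit circle, $|1\pm\zeta|\leq2$ and also $|(1+\zeta)(1-\zeta)|\leq2$. By
Cauchy's estimate, the coefficient has absolute value at most
$2^{-\min\{\ell_+,\ell_-\}}$. Since also $0\leq L_T\leq2^{-\ell_-}$,
\[ |L_T-L_T^{\leq k}|\leq(k+2)\bigl(2^{-\ell_+}+2^{-\ell_-}\bigr)\;. \]
Given $v$, and averaging over $a,b$, the bits are flipped independently with
probability $\gamma/2$. So $2^{-\ell_+}$ and $2^{-\ell_-}$ each have expectation at
most $(1-\gamma/4)^\ell$. Leaves with $|T|\leq k$ are unaffected by truncation. Hence
\[ \E_{a,b}\,\E\,|f-f^{\leq k}|\leq2s(k+2)e^{-\gamma k/4}\;, \]
which is at most $\eps/2$ for a suitable $k=O(\log(s/\eps))$.

Next, $|\hat f(U)|\leq\sum_{T\supseteq U}2^{-|T|}$. By~\eqref{eqn:binom} with
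$\kappa=1/3$, and since $4/3<\sqrt2$,
\[ \sum_{|U|=j}|\hat f(U)|^{1/2}\leq\sum_T\binom{|T|}{j}2^{-|T|/2}\leq s\,3^j\;. \]
Therefore $|f^{\leq k}-p|\leq\theta^{1/2}s\,3^{k+1}$ on the whole cube. Take
$\theta=(\eps/(2s\,3^{k+1}))^2$.
\end{proof}

\subsection{Large Coefficients Have Large Average Derivatives}

\begin{lemma}\label{lem:continuation}
For $\theta,\rho\in(0,1/2]$ there is $\eta=(\theta\rho/s)^{O(1)}$, depending only on
$s,\theta,\rho,\gamma$, such that for every $D$ and every $U$ with
$|\hat f(U)|\geq\theta$,
\[ \Pr_{a,b}\bigl[\,|\Delta_U|\leq\eta\,\bigr]\leq\rho\;. \]
\end{lemma}
\begin{proof}
We interpolate between the uniform and the perturbed distribution by the polynomial
\[ G(\zeta)=\E[\partial_Uf(\zeta r)]\;,\qquad\zeta\in\mathbb C\;, \]
with $r=r(v)$ as in~\eqref{eqn:r}. Then $G(0)=\hat f(U)$ and $G(1)=\Delta_U$. Taylor
expansion about $r$ gives
\[ G(\zeta)=\sum_{j\geq0}W_j(\zeta-1)^j\;,\qquad W_j=\sum_{|R|=j}e_R\;,\qquad
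e_R=\E[r_R\,\partial_{U\cup R}f(r)]\;, \]
where $R$ ranges over subsets of $[n]\setminus U$. Let $\mathcal E$ be the event
$|\Delta_U|\leq\eta$. We show that the first few $W_j$ are typically small on
$\mathcal E$, and then that this is incompatible with $|G(0)|\geq\theta$.

\medskip\noindent\emph{Step 1: The Taylor coefficients are small on $\mathcal E$.}
Fix $R$ of size $j$. For $w\in\{-1,1\}^R$, let
\[ e_{R,w}=\E\bigl[\one\{v_i=w_i\text{ for all }i\in R\}\,
\partial_{U\cup R}f(r)\bigr]\;. \]
The value $r_R\in[-1,1]$ is determined by $(v_i)_{i\in R}$, so
$|e_R|\leq\sum_w|e_{R,w}|$. For $i\in R$, select the parameter $a_i$ if $w_i=1$ and
$b_i$ if $w_i=-1$. Condition on all other parameters, which determines $e_{R,w}$.
By~\eqref{eqn:r} and~\eqref{eqn:delta}, $\Delta_U$ is multilinear in the $j$ selected
parameters, and the coefficient of their product is $\pm2^je_{R,w}$. If
$e_{R,w}\neq0$, then Lemma~\ref{lem:small} with $d=1$ and $\ell_i=\gamma/2$ bounds the
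conditional probability of $\mathcal E$ by $(\eta/|e_{R,w}|)^{1/2}(2/\sqrt\gamma)^j$.
Multiplying by $|e_{R,w}|^{1/2}$ and summing over $w$, we get
\begin{equation}\label{eqn:first}
\E_{a,b}\bigl[|e_R|^{1/2}\one_{\mathcal E}\bigr]\leq\eta^{1/2}(4/\sqrt\gamma)^j\;.
\end{equation}

To sum over $R$ we need a second bound. For fixed $v$, the numbers $|r_i|$ are
independent under the choice of $a,b$ and have mean $1-\gamma$. Differentiating $L_T$
replaces some of its factors by $\pm1/2$, and $1/2\leq1-\gamma/2$. So~\eqref{eqn:tree}
gives
\[ \E_{a,b}|e_R|\leq\omega_R:=\sum_{T\supseteq R}(1-\gamma/2)^{|T|}\;. \]
Hence the left side of~\eqref{eqn:first} is also at most $\omega_R^{1/2}$, and so at
most the geometric mean $\eta^{1/4}(2\gamma^{-1/4})^j\omega_R^{1/4}$ of the two
bounds. By~\eqref{eqn:binom} with $\kappa=\gamma/8$,
\[ \sum_{|R|=j}\omega_R^{1/4}\leq\sum_T\binom{|T|}{j}e^{-\gamma|T|/8}
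\leq s\,(8/\gamma)^j\;. \]
Since $|W_j|^{1/2}\leq\sum_{|R|=j}|e_R|^{1/2}$, we conclude that
\begin{equation}\label{eqn:W}
\E_{a,b}\bigl[|W_j|^{1/2}\one_{\mathcal E}\bigr]\leq s\,\eta^{1/4}(16/\gamma^2)^j\;.
\end{equation}

\medskip\noindent\emph{Step 2: Continuation from $1$ to $0$.}
Let $\alpha=1/(1-\gamma)\in(1,2]$ and $B=\max_{|\zeta|\leq\alpha}|G(\zeta)|$.
By~\eqref{eqn:tree},
\[ B\leq\sum_{T\supseteq U}\E\Bigl[\prod_{i\in T\setminus U}
\frac{1+\alpha|r_i|}{2}\Bigr]\;. \]
Each factor has mean $1$ under the choice of $a,b$, so $\E_{a,b}[B]\leq s$. Thus
$B\leq2s/\rho$ except with probability $\rho/2$.

Let $J=\lceil\gamma^{-1}\ln(4s/(\theta\rho))\rceil$, and put
\[ P(\zeta)=\sum_{j<J}W_j(\zeta-1)^j\;,\qquad A=\sum_{j<J}3^j|W_j|\;. \]
On the disc $|\zeta|\leq\alpha$ we have $|P|\leq A$. The function
$\varphi(\zeta)=\alpha(\zeta-1)/(\alpha^2-\zeta)$ has modulus $1$ on the boundary of
the disc, its only zero is a simple zero at $1$, and $|\varphi(0)|=1-\gamma$. Since
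$G-P$ vanishes to order at least $J$ at $1$, the quotient $(G-P)/\varphi^J$ is analytic
on the disc. The maximum principle bounds it by $A+B$. Therefore
\[ \theta\leq|G(0)|\leq A+(A+B)(1-\gamma)^J\leq2A+B\,\frac{\theta\rho}{4s}\;. \]
If $B\leq2s/\rho$, this forces $A\geq\theta/4$. By Markov's inequality
and~\eqref{eqn:W}, using $16\sqrt3<28$,
\[ \Pr_{a,b}[\mathcal E]\leq\frac\rho2+2\theta^{-1/2}\,
\E_{a,b}\bigl[A^{1/2}\one_{\mathcal E}\bigr]
\leq\frac\rho2+2\theta^{-1/2}s\,\eta^{1/4}(28/\gamma^2)^J\;. \]
As $J=O(\log(s/(\theta\rho)))$, this is at most $\rho$ for some
$\eta=(\theta\rho/s)^{O(1)}$.
\end{proof}

\subsection{The Learning Algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:trees}]
Apply Lemma~\ref{lem:approx} with accuracy $\eps\delta/(9t)$. This gives
$k=O(\log N)$, $\theta=N^{-O(1)}$, and a nonzero polynomial $p$ that depends on $f$ but
not on the distributions or their parameters. Let $\TT$ consist of all subsets of the
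sets $U$ with $\hat p(U)\neq0$. By Parseval's identity, $|\TT|\leq2^k/\theta^2$.

Put $\rho=\delta\theta^2/(9t2^k)$. Every $S\in\TT$ lies in a set $U$ with $|U|\leq k$
and $|\hat f(U)|\geq\theta$. Apply Lemma~\ref{lem:continuation} to $U$ and
Lemma~\ref{lem:down} to $S\subseteq U$, each with failure probability $\rho/2$. This
shows that~\eqref{eqn:visible} holds for every oracle with some $\eta=N^{-O(1)}$.

Run \textsc{Search} on all $t$ oracles with $q_j=q=\lceil k^{1/(t+1)}\rceil$ for all
$j$. By Proposition~\ref{prop:search}, it takes time $N^{O(q)}$ and, except with
probability $\delta/3$, returns a family $\CC\supseteq\TT$.

It remains to fit the coefficients. Let $\nu$ be the uniform mixture of the $t$
perturbed distributions. By Lemma~\ref{lem:approx} and Markov's inequality,
$\E_\nu|f-p|\leq\eps/(3t)$ except with probability $\delta/3$. Let $\mathcal G$ be the
set of polynomials $g$ supported on $\CC$ with $\sum_S|\hat g(S)|\leq s$. Since
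$\sum_U|\hat f(U)|\leq s$ by~\eqref{eqn:tree}, we have $p\in\mathcal G$. Draw new
examples from $\nu$, and find by linear programming a $g\in\mathcal G$ that minimizes
the empirical mean of $|f-g|$.

The functions $|f-g|$, $g\in\mathcal G$, take values in $[0,s+1]$. Rounding
coefficients toward zero to multiples of $\eps/(12t|\CC|)$ changes them by at most
$\eps/(12t)$ and leaves $(N|\CC|)^{O(|\CC|)}$ possibilities. By the Hoeffding bound,
$\poly(N,|\CC|)$ examples make all empirical means accurate to within $\eps/(3t)$,
except with probability $\delta/3$. Then $\E_\nu|f-g|\leq\eps/t$.

Output $\sign(g)$. Every point on which it errs has $|f-g|\geq1$, so its error is at
most $\eps/t$ under $\nu$ and at most $\eps$ under each of the $t$ distributions. The
total time is $N^{O(q)}$, and $q=O((\log N)^{1/(t+1)})$.
\end{proof}

\section{Further Results and Open Problems}\label{sec:further}

\subsection{Juntas from a Single Oracle}

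\begin{proposition}\label{prop:fpt}
Boolean functions of degree at most $k$ can be learned from one perturbed oracle, with
error $\eps$ under its distribution and confidence $1-\delta$, in time
$\poly(n,1/\eps)\cdot(2^k/\delta)^{O(k)}$.
\end{proposition}
\begin{proof}
Run \textsc{Search} with $m=1$, $q_1=1$, $q_2=k$, $\rho=\delta/(6\cdot8^k)$, and
$\eta$ from Lemma~\ref{lem:lowdeg}. With probability at least $1-\delta/2$, the target
is supported on the output $\CC$, which has $(2^k/\delta)^{O(k)}$ members. Draw
$\poly(|\CC|,1/\eps,1/\delta)$ new examples, find a polynomial supported on $\CC$ that
agrees with them, and output its sign. Signs of such polynomials form a class of VC
dimension at most $|\CC|$, so the claim follows from the sample bound for consistent
hypotheses~\cite{BEHW89}.
\end{proof}

\subsection{DNF Formulas under the Uniform Distribution}

We use two results from~\cite{Fel12}, specialized to the uniform distribution.

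\begin{fact}[Feldman]\label{fct:feldman}
Let $f:\cube\to\{-1,1\}$.
\begin{enumerate}[(i)]
\item Given $\theta$, $k$, and a vector with $O(\theta^{-2})$ nonzero entries that
approximates $\hat f(U)$ within $\theta$ for all $|U|\leq k$, one can construct in time
$\poly(n,1/\theta,\log(1/\delta))$, with probability at least $1-\delta$, a function
$g:\cube\to[-1,1]$ with $|\hat f(U)-\hat g(U)|\leq5\theta$ for all $|U|\leq k$.
\item If $f$ is an $s$-term DNF formula and $k=\lfloor\log(s/\eps')\rfloor$, then every
$g:\cube\to[-1,1]$ satisfies
$\E_{\mu_0}|f-g|\leq(2s+1)\max_{|U|\leq k}|\hat f(U)-\hat g(U)|+4\eps'$.
\end{enumerate}
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:dnf}]
Let $k=\lfloor\log(8s/\eps)\rfloor$ and $\theta=\eps/(10(2s+1))$. Let $\TT$ consist of
all subsets of the sets $U$ with $|U|\leq k$ and $|\hat f(U)|\geq\theta$, so that
$|\TT|\leq2^k/\theta^2$. It suffices to find a family of polynomial size that contains
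$\TT$. We can then estimate the coefficients on this family from uniform examples,
discard the small estimates, apply Fact~\ref{fct:feldman} with $\eps'=\eps/8$, and
output $\sign(g)$. Put
\[ \rho=\frac{\delta\theta^2}{6\cdot2^k}\;,\qquad\eta=\theta\rho^2(\gamma/4)^k\;,
\qquad t=\Bigl\lceil\log\frac{2}{\eta\rho}\Bigr\rceil\geq k\;,\qquad
\tau=\frac{\eta}{2\cdot11^t}\;. \]

Fix $S\subseteq U$ as above, and consider
\[ G(\zeta)=\partial_Sf(\zeta\beta)=\sum_iW_i\zeta^i\;,\qquad
W_i=\sum_{|R|=i,\ R\cap S=\emptyset}\hat f(S\cup R)\,\beta_R\;. \]
As a polynomial in $(\beta_l)_{l\in U\setminus S}$, the number $W_{|U\setminus S|}$ is
multilinear, and the coefficient of $\beta_{U\setminus S}$ is $\hat f(U)$. By
Lemma~\ref{lem:small}, $|W_{|U\setminus S|}|\geq\eta$ except with probability $\rho$.
By orthogonality, $\E_\beta[W_i^2]\leq\gamma^{2i}$. So, except with probability
$\rho$,
\[ \sum_{i>t}|W_i|\leq\gamma^t/\rho\leq\tau\;. \]
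By Lagrange interpolation, each coefficient of a polynomial of degree at most $t$ is
bounded by its largest absolute value on $\{0,1/t,\ldots,1\}$, multiplied by
\[ \sum_{j=0}^t\frac{(2t)^t}{j!\,(t-j)!}=\frac{(4t)^t}{t!}\leq11^t\;. \]
Applied to $\sum_{i\leq t}W_i\zeta^i$, this shows that
$|G(j/t)|\geq2\tau-\tau$ for some $j$. Thus, with probability at least $1-\delta/3$,
every $S\in\TT$ satisfies $\max_j|\partial_Sf(j\beta/t)|\geq\tau$.

For $r=j\beta/t$ we have
$\partial_Sf(r)=\E_{\mu_r}[f(x)\prod_{i\in S}(x_i-r_i)/(1-r_i^2)]$. After estimating
$r$, we can estimate this within $\tau/4$ in polynomial time whenever $|S|\leq k$.
Starting from $\emptyset$, extend the current sets by one element at a time, up to size
$k$, and keep a set if one of its $t+1$ estimates is at least $3\tau/4$ in absolute
value. All members of $\TT$ are kept. By~\eqref{eqn:parseval}, at most
$4(t+1)2^k/\tau^2$ sets are kept in total. Since $1/\tau=\poly(s/(\eps\delta))$, the
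search takes polynomial time, with the sample sizes chosen so that all estimates and
Feldman's algorithm together fail with probability at most $2\delta/3$.
\end{proof}

\subsection{Open Problems}

The main remaining question is whether decision trees can be learned in polynomial time
from one perturbed oracle, or from a constant number of them. We need several oracles
only because the family $\CC$ in Theorem~\ref{thm:score}(ii) must not depend on the
perturbation. We do not know whether a distribution can exploit such a dependence
against every algorithm.

Second, can DNF formulas be learned efficiently from a few perturbed oracles over an
arbitrary distribution? Theorem~\ref{thm:score} holds for all Boolean functions. What
is missing is an analogue of Fact~\ref{fct:feldman} that builds a hypothesis from the
sets with large average derivative when the input bits are dependent.

\end{document}
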